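# One Coefficient at a Time: A Short Proof of the Lower Confidence Bound for Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ganti and Gray (2013), a data dependent lower confidence bound on the risk of a hypothesis under adaptive label queries. The proof applies Markov's inequality to the coefficients of a random polynomial, and Hoeffding's inequality to the i.i.d. pool. It needs no martingale inequality, no estimate of the conditional variance, and no peeling or mixture argument. We recover the theorem with its stated constants and probability, by way of a tighter bound that does not involve the minimum query probability.

## 1 Introduction

In pool based active learning, a learner receives unlabeled points $x_1,\dots,x_n$ and asks an oracle for some of their labels. Its goal is a hypothesis $h\in\mathcal H$ with small risk $R(h)=\mathbb E\,L(yh(x))$. Since earlier answers steer later queries, the labeled points form a biased sample. Importance weighting removes the bias, but the weights can be large, and the accuracy of the resulting estimate has to be judged from the queried labels alone.

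Ganti and Gray (2013) treat hypotheses as the arms of a bandit. Their algorithm, LCB-AL, selects a hypothesis in each round by minimizing a regularized lower confidence bound on the risk. Their main result, Theorem 3 of that paper, supplies the bound. Their argument applies a Bernstein type martingale inequality to the risk estimate, and then a second martingale inequality to an estimate of its unobserved variance.

**Contributions.** We prove this theorem in full, replacing both martingale steps by one lemma with a proof of a few lines. The only probability inequalities used are Markov's, Hoeffding's for independent variables, and the union bound. The proof also closes a gap, because the variance estimate in the original argument can fail. The polynomial expansion we use is familiar from universal portfolios and from work on e-values. Our contribution is the observation that a union bound over its coefficients is all this theorem requires.

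Section 2 explains the idea and Section 3 gives the proof. Section 4 credits the ingredients and compares the proof with other available routes.

## 2 Towards a proof without variance estimates

### 2.1 What replaces the variance?

The risk estimate is an average of importance weighted losses $X_1,\dots,X_t$. These are nonnegative, and given the past each has the same mean $\mu$, the average loss over the pool. Hence $\prod_\tau(1+\lambda X_\tau)$ has mean $(1+\lambda\mu)^t$, however the queries adapt. For $\lambda>0$ the logarithm of this product is at least $\lambda\sum X_\tau-\frac{\lambda^2}{2}\sum X_\tau^2$. The second order term is already observable, so there is nothing to estimate.

### 2.2 Which $\lambda$ to use?

The best $\lambda$ depends on the data, while Markov's inequality applied to the product needs $\lambda$ fixed in advance. The usual remedies are to discretize $\lambda$ or to integrate over it. But the product is a polynomial in $\lambda$ with nonnegative coefficients. Bounding its $t$ random coefficients bounds it for every $\lambda>0$ at once.

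## 3 Risk Estimates and Confidence Bounds

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. from a distribution $P$. A query reveals $y_i$, and a repeated query returns the same label. As in the source, losses are nonnegative and bounded by a constant: $0\le L(yh(x))\le L_{\max}$ almost surely, for every $h\in\mathcal H$.

In round $\tau$ the learner forms a probability vector $p^\tau$ with entries at least $p_{\min}>0$, and draws an index $I_\tau$ from it using fresh randomness. Formally, if $\mathcal G_{\tau-1}$ is generated by the labeled pool, $I_1,\dots,I_{\tau-1}$ and $p^1,\dots,p^\tau$, then

$$\mathbb P[I_\tau=i\mid\mathcal G_{\tau-1}]=p_i^\tau. \tag{1}$$

We use nothing else about the query rule, so LCB-AL is a special case. If the learner stops early, extend its run by uniform draws for the purpose of the analysis.

Let $Q_i^\tau=\mathbf 1\{I_\tau=i\}$, $\mathcal Q_t=\{I_1,\dots,I_t\}$ and $[z]_+=\max\{z,0\}$. For a hypothesis $h$, write $\ell_i=L(y_ih(x_i))$ and define

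$$\hat L_t(h)\stackrel{\text{def}}{=}\frac1{nt}\sum_{i=1}^n\sum_{\tau=1}^t\frac{Q_i^\tau}{p_i^\tau}\,\ell_i,\qquad U_t\stackrel{\text{def}}{=}\sum_{i=1}^n\sum_{\tau=1}^t\frac{Q_i^\tau}{(p_i^\tau)^2}\,\ell_i^2,$$

$$V_t\stackrel{\text{def}}{=}\Big[U_t-\Big(\sum_{i\in\mathcal Q_t}\ell_i\Big)^2+\frac{L_{\max}^2\sqrt{2t\log(1/\delta)(n-1)}}{\sqrt{p_{\min}}}\Big]_+ .$$

The quantities $\hat L_t(h)$ and $V_t$ are exactly those of Ganti and Gray (2013). All logarithms are natural.

### 3.1 Deriving the lower confidence bound

To pass from the pool to the population we use the inequality of Hoeffding (1963).

**Theorem 1.** *[Hoeffding's inequality] Let $\ell_1,\dots,\ell_n$ be i.i.d. with values in $[0,L_{\max}]$, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\frac1n\sum_{i=1}^n\ell_i\le\mathbb E\,\ell_1+\sqrt{\frac{L_{\max}^2\log(1/\delta)}{2n}}.$$

The adaptive queries are handled by the following lemma.

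**Lemma 1.** *Let $X_1,\dots,X_t$ be nonnegative random variables adapted to a filtration $(\mathcal G_\tau)$, with $\mathbb E[X_\tau\mid\mathcal G_{\tau-1}]=\mu$ for a constant $\mu$. For $0<\eta<1$, with probability at least $1-t\eta$,*

$$\sum_{\tau=1}^t(X_\tau-\mu)\le\sqrt{2\log(1/\eta)\sum_{\tau=1}^tX_\tau^2}.$$

*Proof.* Expand $\prod_{\tau=1}^t(1+\lambda X_\tau)=1+\sum_{k=1}^tc_k\lambda^k$. The coefficient $c_k\ge0$ is the sum of the products $X_{\tau_1}\cdots X_{\tau_k}$ over $\tau_1<\dots<\tau_k$. Each product has mean $\mu^k$, as one sees by repeatedly conditioning on the past of its last factor. Thus $\mathbb E\,c_k=\binom tk\mu^k$.

By Markov's inequality and the union bound, with probability at least $1-t\eta$ we have $c_k\le\binom tk\mu^k/\eta$ for all $k=1,\dots,t$. On this event the binomial theorem gives

$$\prod_{\tau=1}^t(1+\lambda X_\tau)\le\frac{(1+\lambda\mu)^t}{\eta}\qquad\text{for all }\lambda>0. \tag{2}$$

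Take logarithms, use $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$, and divide by $\lambda$:

$$\sum_{\tau=1}^t(X_\tau-\mu)\le\frac{\log(1/\eta)}{\lambda}+\frac\lambda2\sum_{\tau=1}^tX_\tau^2 .$$

The infimum of the right side over $\lambda>0$ is the claimed bound. □

The main theorem follows by taking $\eta=\delta^2$.

**Theorem 2.** *[Ganti and Gray, 2013, Theorem 3] Let $\mathcal H$ be finite, $T\ge4$ and $0<\delta<1/e$. With probability at least $1-|\mathcal H|\delta(2+T\log(T/e))$, every $h\in\mathcal H$ and $4\le t\le T$ satisfy*

$$R(h)\ge\Big[\hat L_t(h)-\frac2t\log(1/\delta)L_{\max}\Big(1+\frac1{np_{\min}}\Big)-\frac4{nt}\sqrt{V_t\log(1/\delta)}-\sqrt{\frac{L_{\max}^2\log(1/\delta)}{2n}}\Big]_+ . \tag{3}$$

*Proof.* Fix $h$, and put

$$a=\log(1/\delta)>1,\qquad \mu=\frac1n\sum_{i=1}^n\ell_i,\qquad X_\tau=\frac{\ell_{I_\tau}}{np^\tau_{I_\tau}}.$$

Then $\sum_{\tau\le t}X_\tau=t\hat L_t(h)$ and $\sum_{\tau\le t}X_\tau^2=U_t/n^2$. By (1), $\mathbb E[X_\tau\mid\mathcal G_{\tau-1}]=\mu$.

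For each $t$, apply Lemma 1 with $\eta=\delta^2$, conditionally on the labeled pool. Apply Theorem 1 once, to $\mu$. Outside an event of probability at most $\delta+\delta^2\sum_{t=4}^Tt$, we obtain

$$R(h)\ge\hat L_t(h)-\frac2{nt}\sqrt{aU_t}-\sqrt{\frac{L_{\max}^2a}{2n}}\qquad\text{for all }4\le t\le T. \tag{4}$$

The definition of $V_t$ gives $U_t\le V_t+(nL_{\max})^2$, so

$$\frac2{nt}\sqrt{aU_t}\le\frac2{nt}\sqrt{aV_t}+\frac2t\,aL_{\max}.$$

Since also $R(h)\ge0$, (4) implies (3).

To bound the failure probability, let $C=2+T\log(T/e)$. We may assume $C\delta<1$, as otherwise the theorem asserts nothing. From $\log(T/e)\ge1-e/T$ we get $C>T-1$, and hence

$$\sum_{t=4}^Tt\le T(T-3)<(T-1)(T-2)<C(C-1).$$

So (4) fails with probability at most $\delta+C(C-1)\delta^2\le C\delta$. A union bound over $\mathcal H$ completes the proof. □

**A tighter choice of $\mathrm{LCB}_t(h)$.** The right side of (4) is computable from the queried labels, and is a lower confidence bound with the same probability as (3). Its width is never larger, and it does not contain $p_{\min}$. Indeed, the proof of (4) needs only that the query probabilities be positive.

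### 3.2 The variance estimate in the original argument

This subsection is not part of the proof. It explains why we bypass the variance estimate rather than shorten its derivation.

Let $\sigma^2$ be the sum of the conditional variances of $X_1,\dots,X_t$. Lemma 2 of Ganti and Gray (2013) asserts that $n^2\sigma^2\le V_t$ with probability at least $1-\delta$. Its proof does not use the particular query rule of LCB-AL, and at that level of generality the assertion is false.

Take $n=2$ and $\ell_1=\ell_2=L_{\max}=1$. Let $p^\tau=(p,1-p)$ in every round, with $p_{\min}=p\le1/2$. Then $n^2\sigma^2\ge t/p-4t$. With probability $(1-p)^t$ the first point is never drawn, and in that case

$$V_t\le 4t+\sqrt{2t\log(1/\delta)/p}.$$

For fixed $t$ and $\delta$, the probability that $n^2\sigma^2>V_t$ therefore tends to $1$ as $p\to0$.

Theorem 2 holds nevertheless. Intuitively, missing a point of large weight hides variance, but it also lowers the risk estimate, which is harmless for a lower bound.

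## 4 Related Work

The statement of Theorem 2, and the use of Hoeffding's inequality for the pool average, are due to Ganti and Gray (2013). Their argument invokes the Azuma-Hoeffding inequality and a bound of Bartlett et al. (2008). The latter is itself obtained from Freedman's inequality by peeling, that is, by a union bound over ranges of the variance. We know of no later proof written for this particular theorem, but several lines of work offer tools for one.

Fan et al. (2015, Corollary 2.3) bound a martingale whose increments are bounded below in terms of its realized squared increments, subject to a cap on their sum that is fixed in advance. Data dependent widths are then obtained by peeling or by mixing over $\lambda$ (Howard et al., 2021; Orabona, 2026). For importance weighted data, Waudby-Smith et al. (2022) use product martingales under adaptive sampling. Sakhi et al. (2024) derive an empirical second moment bound from the expansion of $\log(1+z)$, for i.i.d. data and fixed $\lambda$. Our step after (2) is the same device.

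Two lines of work come closest to Lemma 1. The first is based on universal portfolios. Orabona and Jun (2024), for bounded variables, and Ryu et al. (2025), for nonnegative variables, control the product for all $\lambda$ at once. They form a Beta mixture of martingales, apply Ville's maximal inequality, and compare the mixture with the best $\lambda$ through the regret theorem of Cover and Ordentlich (1996). This yields (2) with failure probability $\sqrt{\pi(t+1)}\,\eta$, which is better than our $t\eta$ for $t\ge4$. We therefore claim no novelty for Lemma 1 as an inequality. Comparing expanded products term by term is also the idea behind that regret theorem. Applying Markov's inequality directly to the coefficients dispenses with the mixture, the maximal inequality and the regret bound.

The second is the work of Ming et al. (2026, Theorem 3.3), who bound the optimized product by the largest normalized coefficient, as we do. Using demi-supermartingales, they control this maximum with no factor of $t$. Their result requires a bound on the mean of each variable given *all* the others, and their Example 3.4 shows that it fails when one conditions only on the past. It therefore does not cover adaptive queries, whereas the union bound does.

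## 5 Discussion

The confidence bound behind LCB-AL rests on two properties of the importance weighted losses: they are nonnegative, and they share one conditional mean. No bound on the weights is needed. The price of the elementary argument is the factor $t$ in Lemma 1, which the constants and failure probability of the theorem absorb.

The argument is one-sided. An upper confidence bound must account for large losses on points that were never queried, and the observed squares cannot detect these.
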